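# Nonconvex Variables in Robust Control: Lower Bounds and Minimal Concave Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks how many nonconvex variables are needed to describe a robust control constraint exactly by one concave functional and LMIs (Linear Matrix Inequalities) of any size. For the full-order synthesis conditions treated by Apkarian and Tuan, assumed feasible and with both primal and dual scalings kept as variables, a real parameter repeated $r$ times costs exactly $\lceil 3r^2/4\rceil$ such variables. For $r\ge2$ this is about half of what their program uses, and less than the number of scaling entries.

The main result concerns tests stated on the closed-loop matrices. With $n$ states, every valid robust performance test that is no more conservative than the Bounded Real Lemma with symmetric scalings needs $n(n+1)/2$ nonconvex variables, plus one for each free scaling entry. This bound is attained. The same holds with skew-symmetric scalings included, provided the performance input and output dimensions exceed twice the largest repetition number. In particular, an $H_\infty$ norm bound costs exactly $n(n+1)/2$ variables. Stability alone costs exactly $n(n-1)/2$.

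**Key words.** Linear Matrix Inequalities, concave programming, rank of nonconvexity, scalings, lower bounds.

## 1 Introduction

Many design problems in robust control are convex except for one algebraic condition. A typical case is output-feedback synthesis against structured time-varying uncertainty, where LMIs in symmetric scalings $S,\Sigma$ and skew-symmetric scalings $T,\Gamma$ are coupled by

$$(S+T)^{-1}=\Sigma+\Gamma. \tag{1}$$

In [1], Apkarian and Tuan convert (1), as well as bilinear and rank constraints, into the search for a zero of a concave functional over an LMI set. Their global algorithms branch only on the variables in which the functional is nonlinear. They take care to reduce the number of these *nonconvex variables*, and observe that it is large for general Bilinear Matrix Inequalities (BMIs). We determine how far it can be reduced.

The benefits of having few nonconvex variables are developed in [7] by Konno, Thach and Tuy, and for BMIs in [11] by Tuan and Apkarian. Limits on what any reformulation can achieve have been studied in other settings. In [9], Lubin, Zadik and Vielma bound the number of integer variables in mixed-integer convex formulations, using feasible points whose midpoints are infeasible. Our arguments start from a continuous counterpart of their midpoint lemma. In [8], Lee characterizes the problems that can be turned into a strict LMI by semialgebraic changes of variables and slack variables. Here the original variables are retained, and we measure the nonconvexity that must remain.

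Three results are established. All concern exact descriptions, with no restriction on LMI size or on slack variables.

- For every plant whose synthesis conditions are feasible, the solution set of these conditions needs exactly $\sum_i\lceil 3r_i^2/4\rceil$ nonconvex variables, where the $r_i$ are the repetition numbers of the uncertainty blocks (Theorem 3.2). Exact values are also given for matrix products, rank inequalities and the reduced-order coupling condition.

- We develop a lower bound for open constraint sets, based on following a formulation to infinity in a group of triangular matrices (Lemma 4.1). As a first application, the nonsingular matrices and the Hurwitz matrices of order $n\ge2$ each need exactly $n(n-1)/2$ variables.

- Among valid closed-loop tests that accept at least the same systems, none has fewer nonconvex variables than the Bounded Real Lemma with symmetric scalings (Theorem 5.1). The competing test need not involve a Lyapunov matrix or scalings at all. With skew-symmetric scalings we prove the same conclusion when there are more than $2\max_i r_i$ performance inputs and outputs, and give bounds otherwise.

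Section 2 defines the quantity under study. Section 3 treats the algebraic constraints of [1]. The general lower bound is stated in Section 4 and applied to robust performance in Section 5. Section 6 returns to the examples of [1]. The proof of Lemma 4.1 is in Appendix A.

All matrices are real, $M>0$ means that $M$ is symmetric positive definite, and $E_{ab}$ is a matrix unit. Linear equations count as LMIs. We use the following standard facts [2, 5].

- Sets defined from semialgebraic sets by first-order formulas are semialgebraic.
- A semialgebraic family of nonempty sets has a semialgebraic selection.
- A semialgebraic map from a set of dimension $k$ to $\mathbf R^d$ has a fibre of dimension at least $k-d$.
- A semialgebraic map on an open set is $C^1$ off the zero set of a nonzero polynomial. The boundary of a semialgebraic set lies in such a zero set.

## 2 Problem setting and basic tools

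The uncertainty is $\Delta=\mathrm{diag}(\Delta_1,\dots,\Delta_s)$, and it is *admissible* if $\|\Delta\|\le1$. Each block is either a repeated scalar $\delta_iI_{r_i}$ or a square full block, for which we put $r_i=1$.

The scalings $S=S^T$ and $T=-T^T$ are block diagonal. On a repeated block they are otherwise arbitrary. On a full block, $S$ is a multiple of the identity and $T=0$. Thus $S+T$ is encoded by matrices $W_i\in\mathbf R^{r_i\times r_i}$, and $\Sigma+\Gamma$ likewise by matrices $V_i$.

The synthesis conditions of [1, Theorem 2.1] have the form

$$\mathcal L(X,Y,W,V)<0,\qquad W_iV_i=I\quad(i=1,\dots,s), \tag{2}$$

where $X,Y$ are Lyapunov variables. We only need to know that the LMI is strict and implies $W_i+W_i^T>0$.

A *concave program with $d$ nonconvex variables* for a set $K$ is a description

$$K=\{\xi:\ \exists(\eta,\theta,t),\ \ (\xi,\eta,\theta,t)\in\mathcal X,\ \ t+\varphi(\theta)\le0\}. \tag{3}$$

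Here $\theta\in\mathbf R^d$, $t\in\mathbf R$, the slack vector $\eta$ has any dimension, $\varphi$ is concave, and $\mathcal X$ is defined by finitely many strict or nonstrict LMIs. The program is *zero-seeking* if $t+\varphi(\theta)\ge0$ on $\mathcal X$. We write $\nu(K)$ for the least possible $d$, with $\nu(K)=\infty$ if there is no such description.

The functional $\mathrm{Tr}(Z_1-Z_3Z_2^{-1}Z_3^T)$ of [1] corresponds to $t=\mathrm{Tr}\,Z_1$ and $\theta=(Z_2,Z_3)$. It uses $(3r_i^2+r_i)/2$ nonconvex variables for a block with $r_i\ge2$. A simplified functional uses one when $r_i=1$.

**Lemma 2.1 (Convex fibres)** *Let $K^-\subset K\subset K^+$, where $K^-$ and $K^+$ are semialgebraic, and let $K$ have a description (3). There is a semialgebraic map $\zeta:K^-\to\mathbf R^d$ such that the convex hull of every fibre lies in $K^+$.*

**Proof:** Let $C(\theta,\tau)$ be the set of $\xi$ such that $(\xi,\eta,\theta,t)\in\mathcal X$ for some $\eta$ and some $t\le\tau$. These sets are convex and increase with $\tau$. The union $C(\theta)$ of those contained in $K^+$ is therefore convex, and the relation $\xi\in C(\theta)$ is semialgebraic.

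For each $\xi\in K$ there is a $\theta$ with $\xi\in C(\theta,-\varphi(\theta))\subset K$, so that $\xi\in C(\theta)$. Take $\zeta$ to be a semialgebraic selection from $\{\theta:\xi\in C(\theta)\}$. ■

This proof uses no property of $\varphi$. All our lower bounds therefore hold for arbitrary functions $\varphi$ and arbitrary convex semialgebraic sets $\mathcal X$. The upper bounds come from the usual semidefinite lifting of products.

**Lemma 2.2 (Frozen variables)** *Suppose $K$ is the projection on $\xi$ of the solutions of finitely many matrix inequalities that are affine in $(\xi,\eta)$, with coefficients polynomial in $\theta\in\mathbf R^d$. Then $K$ has a zero-seeking concave program with $\varphi(\theta)=-|\theta|^2$.*

**Proof:** Introduce new variables one product at a time, until every nonlinear constraint reads $u=\theta_jv$. Replace each such constraint by

$$\begin{bmatrix}1&\theta_j&v\\ \theta_j&t_j&u\\ v&u&\beta\end{bmatrix}\ge0,$$

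with its own slack variable $\beta$. Add the LMI-representable constraints $t_j\ge\theta_j^2$ for all $j$, and $t=\sum_jt_j$.

Then $t-|\theta|^2\ge0$. Equality forces $t_j=\theta_j^2$, and a Schur complement gives $u=\theta_jv$. Conversely, a solution of the original constraints extends with $t_j=\theta_j^2$ and $\beta=v^2$. ■

We say that $\theta$ is *frozen*. By this lemma, a lower bound on $\nu(K)$ also bounds the number of variables that must be frozen to turn a BMI description of $K$ into an LMI.

## 3 Inverse, product and rank constraints

Lower bounds for algebraic constraints follow from the size of their affine subsets. We estimate this size by degenerating a subspace under a diagonal group action, a familiar device for spaces of nilpotent matrices (compare [4]). The bound $\lfloor m^2/4\rfloor$ below is known; see [10].

**Lemma 3.1 (Degeneration)** *Let $\mathcal V$ be a linear space of $m\times m$ matrices supported on a set $\mathcal Q$ of positions, and let $\Theta_\lambda=\mathrm{diag}(\lambda^{2},\lambda^{4},\dots,\lambda^{2^m})$.*

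*(i) As $\lambda\to\infty$, the space $\Theta_\lambda\mathcal V\Theta_\lambda^{-1}$ converges to a space of the same dimension, supported on $\mathcal Q$, with a basis of diagonal matrices and off-diagonal matrix units.*

*(ii) If every element of $\mathcal V$ has square zero, then $\dim\mathcal V\le|\mathcal Q\cap(\mathcal I\times\mathcal I^c)|\le\lfloor m^2/4\rfloor$ for some index set $\mathcal I$.*

**Proof:** Conjugation multiplies entry $(a,b)$ by $\lambda^{2^a-2^b}$. The off-diagonal exponents are nonzero and distinct. Order the entries by decreasing exponent and take an echelon basis of $\mathcal V$. Divide each conjugated basis element by the power of $\lambda$ at its pivot. It then converges to a diagonal matrix or to a multiple of an off-diagonal matrix unit. The limits have distinct pivots, so they are independent. This proves (i).

In (ii), the elements of the limit space also have square zero. The space therefore contains no nonzero diagonal matrix. It cannot contain both $E_{ab}$ and $E_{bc}$, since $(E_{ab}+E_{bc})^2\ne0$. Take $\mathcal I$ to be the set of row indices of its matrix units. ■

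### 3.1 A minimal concave program for robust synthesis

**Theorem 3.2** *If the solution set $\mathcal S$ of (2) is nonempty, then*

$$\nu(\mathcal S)=\sum_{i=1}^s\left\lceil\frac{3r_i^2}{4}\right\rceil,$$

*and this value is attained by a zero-seeking program.*

**Proof:** *Upper bound.* Split the $i$-th block into parts of sizes $\lfloor r_i/2\rfloor$ and $\lceil r_i/2\rceil$. Replace $W_iV_i=I$ by

$$W_i=L_i\begin{bmatrix}I&F_i\\0&I\end{bmatrix},\qquad V_iL_i=\begin{bmatrix}I&-F_i\\0&I\end{bmatrix}, \tag{4}$$

where $L_i$ is block lower triangular. For $r_i=1$ this means $W_i=L_i$ and $V_iL_i=1$.

Equations (4) imply $V_iW_i=I$. Conversely, $W_i+W_i^T>0$ makes the leading block of $W_i$ invertible, so the factorization in (4) exists. For frozen $L_i$, the equations are affine in $(W_i,V_i,F_i)$. Since $L_i$ has $r_i^2-\lfloor r_i^2/4\rfloor=\lceil3r_i^2/4\rceil$ free entries, Lemma 2.2 gives the bound.

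*Lower bound.* Fix a solution. Since the LMI is strict, we may keep $X,Y$ fixed, let $W$ range over a small ball, and put $V_i=W_i^{-1}$. This gives a semialgebraic set $K^-\subset\mathcal S$ of dimension $\sum r_i^2$.

Apply Lemma 2.1 with $K^+=\mathcal S$. Some fibre has dimension at least $\sum r_i^2-d$. The polynomial equations $W_iV_i=I$ hold on its convex hull, and hence on its affine hull.

Let $(W,V)$ be a point of this affine hull and $(H,H')$ a direction in it. The identity $(W_i+\tau H_i)(V_i+\tau H_i')=I$ gives

$$H_i'=-V_iH_iV_i,\qquad (H_iV_i)^2=0.$$

A direction is thus determined by the matrices $H_iV_i$, each of which ranges over a linear space of square-zero matrices. Lemma 3.1 yields $\sum r_i^2-d\le\sum\lfloor r_i^2/4\rfloor$. ■

### 3.2 Products and rank inequalities

**Proposition 3.3** *The following values hold and are attained by zero-seeking programs.*

*(i) The set $\{(W,L,R):W=LR\}$, with $L\in\mathbf R^{l\times r}$ and $R\in\mathbf R^{r\times c}$, has $\nu=r\min(l,c)$.*

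*(ii) The set of $l\times c$ matrices of rank at most $k$, with $k\le c\le l$, has $\nu=k(c-k)$.*

*(iii) For $0\le k<n$, the set of pairs of symmetric $n\times n$ matrices such that*

$$\begin{bmatrix}X&I\\I&Y\end{bmatrix}\ge0,\qquad\mathrm{Rank}\begin{bmatrix}X&I\\I&Y\end{bmatrix}\le n+k$$

*has $\nu=(n-k)(n+3k+1)/2$.*

**Proof:** (i) For the upper bound, freeze the smaller factor. The set has dimension $r(l+c)$, and the directions $(H,H')$ of $(L,R)$ along an affine subset satisfy $HH'=0$. Apply Lemma 3.1(ii) to the matrices

$$\begin{bmatrix}0&H&0\\0&0&H'\\0&0&0\end{bmatrix}.$$

Each of the $r$ middle indices contributes at most $l$ positions if it is in $\mathcal I^c$, and at most $c$ otherwise. Affine subsets therefore have dimension at most $r\max(l,c)$. Conclude as in Theorem 3.2.

(ii) Setting the leading $k\times k$ block equal to $I$ gives the set in (i), with factors of sizes $(l-k)\times k$ and $k\times(c-k)$. This proves the lower bound.

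Every $k$-dimensional subspace of $\mathbf R^c$ is the row space of

$$N(Z)=[\,I-ZZ^T\quad 2Z\,]$$

for some $Z\in\mathbf R^{k\times(c-k)}$. Indeed, polar decomposition provides orthonormal rows $[P\ \ Q]$ spanning it with $P\ge0$. The choice $Z=(I+P)^{-1}Q$ gives $N(Z)=2(I+P)^{-1}[P\ \ Q]$. Now write the matrix as $LN(Z)$ and freeze $Z$.

(iii) The pairs of rank exactly $n+k$ are those with $Y>0$ and $X-Y^{-1}\ge0$ of rank $k$. They form a set $K^-$ of dimension $n(n+1)/2+nk-k(k-1)/2$.

The kernel of the midpoint of two positive semidefinite matrices is the intersection of their kernels. All points of a fibre in Lemma 2.1 must therefore have the same kernel. This prescribes each of $X,Y$ on a subspace of dimension $n-k$, so fibres have dimension at most $k(k+1)$. Subtraction gives the lower bound.

For the upper bound, take $Z$ of size $(n-k)\times k$. Put $N=N(Z)$ and $N_\perp=[-2Z^T\ \ I-Z^TZ]$. These matrices have full row rank and orthogonal row spaces. Given the semidefinite constraint, the rank condition says that $YXN^T=N^T$ for some $Z$.

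Freeze $Z$, the symmetric matrix $NXN^T$, and $N_\perp XN^T$. They determine $XN^T$ rationally, with nonvanishing denominator. After clearing it, Lemma 2.2 applies with $2k(n-k)+(n-k)(n-k+1)/2$ variables, which is the stated number. ■

## 4 A lower bound for open constraint sets

Stability and performance define open sets, which contain convex subsets of full dimension. The preceding count gives nothing for them, and smooth boundary points can also be misleading. For example, near a matrix whose leading block $A_{11}$ of order $n-1$ has positive determinant, the condition $\det A>0$ reads

$$A_{11}\theta=a_{12},\qquad a_{22}-a_{21}\theta>0.$$

This uses $n-1$ frozen variables, whereas a global description of nonsingularity will turn out to need $n(n-1)/2$.

### 4.1 The general principle

Far from the identity in a triangular group, the fibres of a semialgebraic map can be made almost invariant under translation. Their tangent spaces then impose a condition on points far apart. The idea is related to Borel's fixed point theorem and to the invariant types of Conversano and Pillay [3]. The proof in Appendix A uses neither result.

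Fix the following data.

- A transitive set $\mathcal P$ of pairs $(a,b)$ with $1\le a<b\le m$. Let $\mathcal G\cong\mathbf R^{2|\mathcal P|}$ consist of the pairs $g=(L,U)$ for which $L^T-I$ and $U-I$ are supported on $\mathcal P$. It is a group under $(L,U)(L',U')=(LL',U'U)$.

- Integers $\omega_a$ with $\omega_a<\omega_b$ on $\mathcal P$. For $\rho>0$, the dilation $\sigma_\rho$ multiplies $L_{ba}$ and $U_{ab}$ by $\rho^{\omega_b-\omega_a}$. It is an automorphism of $\mathcal G$.

- A nonempty open set $\mathcal O\subset\mathcal G$ invariant under all dilations.

- A diagonal matrix $J$ with $J_{aa}=1$ whenever $(a,b)\in\mathcal P$. Put $\pi(L,U)=LJU$.

- A closed set $\mathcal N\subset\mathbf R^{m\times m}$, invariant under $M\mapsto LMU$ for $(L,U)\in\mathcal G$ and under positive diagonal similarities, such that

$$J+2(E_{ab}+E_{ba})\notin\mathcal N\qquad\text{for all }(a,b)\in\mathcal P. \tag{5}$$

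**Lemma 4.1 (Counting at infinity)** *Let $K^-\subset K\subset K^+$ with $K^-,K^+$ semialgebraic. Let $\Phi$ be a semialgebraic map from $(0,1)\times\mathcal G$ to their ambient space. Suppose that, for all sequences $\varepsilon_k\to0$, $g_k\to g\in\mathcal O$ and $g_k'\to g'\in\mathcal O$:*

*(a) $\Phi(\varepsilon_k,g_k)\in K^-$ for all large $k$;*

*(b) if the segments $[\Phi(\varepsilon_k,g_k),\Phi(\varepsilon_k,g_k')]$ lie in $K^+$, then $\tfrac12(\pi(g)+\pi(g'))\in\mathcal N$.*

*Then $\nu(K)\ge|\mathcal P|$.*

To obtain (a) we separate time scales, as in the theorem of Fisher and Fuller [6]. Put $D_\varepsilon=\mathrm{diag}(\varepsilon,\varepsilon^2,\dots,\varepsilon^m)$.

**Lemma 4.2 (Triangular multipliers)** *Let $\Omega\in\mathbf R^{m\times m}$ be lower triangular with positive diagonal. Define a symmetric matrix by $(\Xi_\varepsilon)_{ab}=\varepsilon^{m-b}\Omega_{ab}$ for $a\ge b$. Then $\Xi_\varepsilon>0$ for small $\varepsilon$, and $\varepsilon^{-m}\Xi_\varepsilon D_\varepsilon\to\Omega$ as $\varepsilon\to0$.*

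**Proof:** Entry $(a,b)$ of $\varepsilon^{-m}\Xi_\varepsilon D_\varepsilon$ is $\Omega_{ab}$ for $a\ge b$, and $\varepsilon^{b-a}\Omega_{ba}$ for $a<b$. For $a\ge b$, entry $(a,b)$ of $\varepsilon^{-m}D_\varepsilon^{1/2}\Xi_\varepsilon D_\varepsilon^{1/2}$ is $\varepsilon^{(a-b)/2}\Omega_{ab}$. This symmetric matrix thus tends to a positive diagonal matrix. ■

### 4.2 Application to stability and nonsingularity

**Corollary 4.3** *Let $n\ge2$. If a set $K$ of nonsingular $n\times n$ matrices contains all Hurwitz matrices, then $\nu(K)\ge n(n-1)/2$. Equality holds for the set of Hurwitz matrices and for the set of all nonsingular matrices.*

**Proof:** Take $m=n$, all pairs $a<b$, $\omega_a=a$, $\mathcal O=\mathcal G$, $J=I$ and $\mathcal N=\{\det\ge0\}$. The matrix in (5) has determinant $-3$. Let $K^-$ and $K^+$ be the Hurwitz and the nonsingular matrices, and let $\Phi(\varepsilon,L,U)=-D_\varepsilon LU$.

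If $g_k\to(L,U)$, Lemma 4.2 with $\Omega=U^TL^{-1}$ gives $\varepsilon_k^{-n}\Xi_{\varepsilon_k}\Phi(\varepsilon_k,g_k)\to-U^TU$. Lyapunov's theorem proves (a). Since $\det LU=1$, a segment of nonsingular matrices joining two such products has positive determinant throughout. This proves (b).

For the upper bounds, Givens elimination writes every orthogonal matrix as a product of $n(n-1)/2$ rotations in fixed coordinate planes, followed by $\mathrm{diag}(1,\dots,1,\pm1)$. Give the $j$-th rotation the angle $8\arctan\theta_j$. Its entries are rational in $\theta_j$ with positive denominators, and every rotation occurs for either sign of $\theta_j$. Let $Q(\theta)$ be the product of the rotations and $\mathrm{diag}(1,\dots,1,\theta_1)$, and impose $\theta_1^2>0$.

The nonsingular matrices are exactly those of the form $Q(\theta)R$, with $R$ upper triangular with positive diagonal.

For stability, let $\mathcal C$ be the convex set of block upper triangular matrices with negative diagonal entries and $2\times2$ diagonal blocks satisfying $R_{12}\ge0\ge R_{21}$. When $n$ is odd, the last block is $1\times1$. Every member of $\mathcal C$ is Hurwitz.

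Conversely, take a real Schur form of a Hurwitz matrix with the complex pairs first, and group the real eigenvalues in pairs. Rotate each complex block to equalize its diagonal entries; its off-diagonal entries then have opposite signs. Sign changes of coordinates bring the result into $\mathcal C$. As $\mathcal C$ is invariant under positive diagonal similarities, $A$ is Hurwitz if and only if $AQ(\theta)=Q(\theta)R$ for some $\theta$ and some $R\in\mathcal C$.

In both cases, clear denominators and apply Lemma 2.2. ■

Freezing a Lyapunov matrix thus uses exactly $n$ more variables than stability requires. The next section shows that this saving disappears once performance is specified.

## 5 Robust performance tests

Consider a closed-loop system with $n\ge0$ states,

$$\begin{bmatrix}\dot x\\z_\Delta\\z\end{bmatrix}=Gv,\qquad v=\begin{bmatrix}x\\w_\Delta\\w\end{bmatrix},$$

whose uncertainty loop is closed by $w_\Delta=\Delta z_\Delta$. Let $p=\min(\dim w,\dim z)\ge1$, and normalize the performance level to one. The scaled Bounded Real Lemma asks for $X>0$ and scalings $S>0$, $T$ such that

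$$q(v)=2x^TX\dot x+z_\Delta^TSz_\Delta-w_\Delta^TSw_\Delta+2w_\Delta^TTz_\Delta+|z|^2-|w|^2 \tag{6}$$

is negative definite in $v$. Let $\mathcal B$ be the set of matrices $G$ that pass this test, and $\mathcal B_0$ the set of those that pass it with $T=0$.

Let $\mathcal R$ be the set of $G$ for which there is no $v\neq0$ and no admissible constant $\Delta$ with

$$\dot x=0,\qquad w_\Delta=\Delta z_\Delta,\qquad|z|\ge|w|. \tag{7}$$

Since (7) implies $q(v)\ge0$, we have $\mathcal B_0\subset\mathcal B\subset\mathcal R$. All three sets are semialgebraic.

Membership in $\mathcal R$ is a weak requirement, involving only constant uncertainties and zero frequency. Every *valid* test, meaning one that guarantees robust well-posedness, stability and gain less than one, accepts a subset of $\mathcal R$.

**Theorem 5.1** *Put*

$$\nu_0=\frac{n(n+1)}2+\sum_{i=1}^s\frac{r_i(r_i+1)}2 .$$

*(i) If $\mathcal B_0\subset K\subset\mathcal R$, then $\nu(K)\ge\nu_0$. Moreover, $\nu(\mathcal B_0)=\nu_0$.*

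*(ii) If $\mathcal B\subset K\subset\mathcal R$, then*

$$\nu(K)\ge\nu_0+\sum_{i:\ 2r_i<p}\frac{r_i(r_i-1)}2 .$$

*Moreover, $\nu(\mathcal B)\le n(n+1)/2+\sum_ir_i^2$, with equality if $2r_i<p$ for every $i$.*

**Proof:** For frozen $X,S,T$, a Schur complement makes negative definiteness of (6) an LMI in $G$, with coefficients affine in the frozen variables. Lemma 2.2 gives both upper bounds.

For the lower bounds take $K^+=\mathcal R$. In (i), put $K^-=\mathcal B_0$ and $\mathcal J=\emptyset$. In (ii), put $K^-=\mathcal B$ and $\mathcal J=\{i:2r_i<p\}$. Let $r=\max_{i\in\mathcal J}r_i$, with $r=0$ if $\mathcal J$ is empty.

We connect only the first channel of each full block and the first $1+2r$ performance channels. All other rows and columns of $G$ are zero. The unused inputs contribute negative squares to (6) and will be set to zero in (7), so they may be ignored. Write $w_i,z_i\in\mathbf R^{r_i}$ for the signals of block $i$. Split $w=(w^0,w')$ and $z=(z^0,z')$, with $w^0,z^0$ scalar and $w',z'\in\mathbf R^{2r}$.

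*Step 1 (The group).* All matrices in Lemma 4.1 will be block diagonal, with a block numbered $0$ and one block for each $i\in\mathcal J$.

Block $0$ is indexed by the $m_0$ coordinates of

$$v_0=\big(x,\ (w_i)_{i\notin\mathcal J},\ w^0\big).$$

Its pairs are the pairs $a<b$ within $x$, those within a single $w_i$, and all pairs $(a,m_0)$ with $a<m_0$. Put $J_0=I$ and $\omega_a=a$, so that the block of $\pi(g)$ is $M_0=L_0U_0$.

Block $i\in\mathcal J$ has order $2r_i$. Its pairs are those with $a\le r_i<b$, and $\omega$ is $0$ on its first half and $1$ on its second half. With $J_i=\mathrm{diag}(I,0)$, the block of $\pi(g)$ is

$$M_i=\begin{bmatrix}I&0\\W_i&I\end{bmatrix}\begin{bmatrix}I&0\\0&0\end{bmatrix}\begin{bmatrix}I&B_i\\0&I\end{bmatrix}=\begin{bmatrix}I&B_i\\W_i&W_iB_i\end{bmatrix}.$$

The resulting set $\mathcal P$ is transitive, and

$$|\mathcal P|=\frac{n(n+1)}2+\sum_{i\notin\mathcal J}\frac{r_i(r_i+1)}2+\sum_{i\in\mathcal J}r_i^2$$

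is the claimed bound.

Define $\mathcal O$ by requiring the last row of $L_0$ and the last column of $U_0$ to have positive entries, and $W_i+W_i^T>0$ for $i\in\mathcal J$. Let $\mathcal N$ consist of the block diagonal matrices with

$$\det M_0\ge0,\qquad\mathrm{Rank}\,M_i\le r_i\quad(i\in\mathcal J).$$

Both sets have the required invariance. The matrix in (5) has either $\det M_0=-3$ or a block $i$ of rank $r_i+1$.

*Step 2 (The systems).* Let $F_i$ and $H_i$ be the upper and lower halves of $M_i$, padded with zeros to $2r$ columns. Let $D_\varepsilon$ have order $m_0$. Define $G=\Phi(\varepsilon,g)$ by

$$e:=\big(\dot x,\ (z_i-w_i)_{i\notin\mathcal J},\ z^0-w^0\big)=-D_\varepsilon M_0v_0, \tag{8}$$

$$z_i=(1-\varepsilon^3)w_i+\varepsilon^2F_iw'\quad(i\in\mathcal J),\qquad z'=(1-\varepsilon^3)w'-\varepsilon^2\sum_{i\in\mathcal J}H_i^Tw_i. \tag{9}$$

For fixed $\varepsilon$, this system is affine in the matrices $M_0,M_i$. Parts (8) and (9) share no signal, so (6) splits as $q=q_0+q'$.

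*Step 3 (Condition (a)).* Let $(L_0,U_0)$ belong to the limit point $g\in\mathcal O$. Set

$$\Lambda=\mathrm{diag}\big((L_0)_{m_0a}/(U_0)_{am_0}\big)_{a=1}^{m_0}>0,\qquad\Omega=U_0^T\Lambda L_0^{-1}.$$

The matrix $\Omega$ is lower triangular with diagonal $\Lambda$. By transitivity, its off-diagonal entries are supported on the transposed pairs of block $0$. The last row of $U_0^T\Lambda$ equals that of $L_0$, so the last row of $\Omega$ is $(0,\dots,0,1)$.

The matrix of Lemma 4.2 therefore has the form $\Xi_\varepsilon=\mathrm{diag}(X,(S_i)_{i\notin\mathcal J},1)$. Use these multipliers, with $T_i=0$ for $i\notin\mathcal J$. For small $\varepsilon$ they are positive definite, and

$$q_0\le2v_0^T\Xi_\varepsilon e+e^T\Xi_\varepsilon e.$$

We have $\varepsilon^{-m_0}\Xi_\varepsilon D_\varepsilon\to\Omega$ and $\varepsilon^{-m_0}D_\varepsilon\Xi_\varepsilon D_\varepsilon\to0$. Along the sequence in (a), the right-hand side divided by $\varepsilon^{m_0}$ thus tends to

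$$-2v_0^T\Omega L_0U_0v_0=-2v_0^TU_0^T\Lambda U_0v_0,$$

which is negative definite.

For $i\in\mathcal J$, let $S_i,T_i$ be the symmetric and skew-symmetric parts of the matrix $W_i$ of the current point $g_k$. The terms of order $\varepsilon^2$ in $q'$ are

$$2\varepsilon^2\sum_{i\in\mathcal J}w_i^T(W_iF_i-H_i)w'=0.$$

Hence

$$q'=-2\varepsilon^3\Big(\sum_{i\in\mathcal J}w_i^TS_iw_i+|w'|^2\Big)+O(\varepsilon^4),$$

where the remainder is a quadratic form in the same signals. The $S_i$ converge to positive definite matrices, so $q'$ is also eventually negative definite. This proves (a).

*Step 4 (Condition (b)).* Consider a segment of systems (8)–(9) contained in $\mathcal R$. If $M_0v_0=0$ for some $v_0\ne0$ at a point of the segment, then (7) holds with $\Delta=I$ and all other inputs zero. So $M_0$ is nonsingular along the segment. Its determinant is $1$ at the ends and hence positive at the midpoint. The limiting midpoint has $\det M_0\ge0$.

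Now fix $i\in\mathcal J$, and let $F_i,H_i$ refer to the midpoint. Take any $w'\neq0$, put $w_i=F_iw'$, and set the other components of $v$ to zero. Then $\dot x=0$ and $z_i=(1+\varepsilon^2-\varepsilon^3)w_i$. The loop equation holds with $\delta_i=(1+\varepsilon^2-\varepsilon^3)^{-1}\in(0,1)$ and all other uncertainty blocks zero. Membership in $\mathcal R$ gives

$$0>|z'|^2-|w'|^2=-2\varepsilon^2(H_iw')^T(F_iw')+O(\varepsilon^3).$$

The limiting midpoint therefore satisfies $(H_iw')^T(F_iw')\ge0$ for every $w'$.

If $F_iu=0$, apply this inequality to $w'+\lambda u$ for all real $\lambda$. It follows that $(H_iu)^TF_iw'=0$ for all $w'$. Since $F_i$ begins with an identity block, $H_iu=0$. Thus $\ker F_i\subset\ker H_i$ and $\mathrm{Rank}\,M_i\le r_i$. This proves (b), and Lemma 4.1 completes the proof. ■

Taking $s=0$ and using the strict Bounded Real Lemma gives the following.

**Corollary 5.2** *For any positive numbers of inputs and outputs, the realizations $(A,B,C,D)$ of order $n$ with $A$ Hurwitz and $H_\infty$ norm less than one form a set with $\nu=n(n+1)/2$.*

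These bounds also hold, in the worst case over plants, for synthesis formulations that retain the controller matrices. Indeed, for the plant $y=(w_\Delta,w)$, $(z_\Delta,z)=u$, the closed loop is the controller itself. They do not apply once the controller has been eliminated, as it is in (2).

### 5.1 The cost of removing conservatism

A less conservative test can need far more variables than Theorem 5.1 guarantees. Let $n=0$, let $w,z$ be scalar, and let $\Delta$ consist of $s$ non-repeated scalars. Then $\mathcal R$ is the exact robust performance set.

**Proposition 5.3** *In this case $\nu(\mathcal B)=s$, whereas $\nu(\mathcal R)\ge s(s+1)/2$.*

**Proof:** The first value is given by Theorem 5.1. For the second, use the data of Corollary 4.3 with $m=s+1$, except that $K^-=K^+=\mathcal R$, $\Phi=I-\varepsilon LU$, and $\mathcal O$ is defined as follows.

We require $\det L_{\alpha\beta}\det U_{\beta\alpha}>0$ for all index sets $\alpha,\beta$ of equal size for which $\det L_{\alpha\beta}$ is not identically zero. This set is open and invariant under dilations, and it contains $(L,L^T)$ for generic $L$. On it, the Cauchy–Binet formula shows that all principal minors of $LU$ are positive.

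Here $G\in\mathcal R$ means that $\det(I-\mathrm{diag}(\delta)G)\ne0$ for all $\delta\in[-1,1]^m$. At the vertex where $\delta_a=1$ exactly for $a\in\alpha$, the determinant for $G=\Phi$ is

$$\varepsilon^{|\alpha|}\big(2^{m-|\alpha|}\det(LU)_{\alpha\alpha}+O(\varepsilon)\big).$$

It is positive for small $\varepsilon$, locally uniformly on $\mathcal O$. Being affine in each $\delta_a$, it is then positive on the whole cube. This proves (a). Taking all $\delta_a=1$ gives (b), as in Corollary 4.3. ■

## 6 Illustrations

For a twice-repeated parameter, (4) reads

$$W=\begin{bmatrix}a&af\\b&bf+c\end{bmatrix},\qquad V\begin{bmatrix}a&0\\b&c\end{bmatrix}=\begin{bmatrix}1&-f\\0&1\end{bmatrix}.$$

Only $a,b,c$ enter the concave functional nonlinearly.

Table 1 gives the counts for the two explicit examples of [1], at any feasible performance level. Its last row concerns all closed loops with the dimensions produced by a full-order controller, which have $10$ and $32$ states respectively.

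| | Inverted pendulum | Larger problem |
|---|---|---|
| Repetition numbers | 1, 2 | 2, 2, 2, 2, 2 |
| Nonconvex variables in the formulation of [1] | 8 | 35 |
| Free entries of $(S,T)$ | 5 | 20 |
| Minimum for (2), by Theorem 3.2 | **4** | **15** |
| $\nu(\mathcal B)$, by Theorem 5.1 | 59 or 60 | between 543 and 548 |

Table 1: Numbers of nonconvex variables.

## 7 Concluding remarks

For repeated parameters, the branching space of [1] can be reduced to about half its dimension, and no exact description of (2) allows a further reduction. When the closed-loop matrices are retained, the Bounded Real Lemma with symmetric scalings is already minimal among valid tests that are no more conservative. Slack variables and other choices of functional cannot change either conclusion.

Three questions remain open.

- For a block with $r_i\ge2$ and $2r_i\ge p$, we have not determined how many of its $r_i(r_i-1)/2$ skew-symmetric entries are needed in Theorem 5.1.

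- The bounds concern exact descriptions. Those of Sections 4 and 5 use systems with arbitrarily small margins, and a compact subset of $\mathcal B$ is covered by finitely many convex subsets of $\mathcal B$. A version with a prescribed margin would need a different measure of size.

- We count variables, not iterations. Whether (4) speeds up the algorithms of [1] in practice has not been tested.

## A Proof of Lemma 4.1

Suppose $K$ has a program with $d$ nonconvex variables, and take $\zeta$ from Lemma 2.1. Define $\psi(\varepsilon,g)=\zeta(\Phi(\varepsilon,g))$ when $\Phi(\varepsilon,g)\in K^-$, and $\psi=0$ otherwise. This map is semialgebraic. By (a) and (b), if $\varepsilon_j\to0$, $g_j\to g\in\mathcal O$ and $g_j'\to g'\in\mathcal O$, then

$$\psi(\varepsilon_j,g_j)=\psi(\varepsilon_j,g_j')\ \text{ for all }j\quad\Longrightarrow\quad\tfrac12(\pi(g)+\pi(g'))\in\mathcal N. \tag{10}$$

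Let $\mathfrak g$ be the Euclidean space of matrices supported on $\mathcal P$ and its transpose. Write $V_-$ and $V_+$ for the lower and upper triangular parts of $V\in\mathfrak g$. At $g=(L,U)$, define the tangent vector $g\cdot V=(LV_-,V_+U)$. These vector fields are invariant under left translation.

Where $\psi$ is differentiable, let $\Pi(\varepsilon,g)$ be the orthogonal projector onto

$$\{V\in\mathfrak g:\ \partial_g\psi(\varepsilon,g)[g\cdot V]=0\}.$$

Elsewhere let $\Pi$ be the identity. Then $\Pi$ is semialgebraic and has rank at least $2|\mathcal P|-d$.

*Step 1 (Large regions where $\Pi$ is almost constant).* Fix an integer $k\ge1$. Let $\mathbf B_k$ be the closed ball of radius $k$ about the identity of $\mathcal G$, in the coordinates given by the free entries.

Partition the compact set of orthogonal projectors into finitely many semialgebraic classes of diameter at most $1/k$. Choose a nonzero polynomial $P(\varepsilon,g)$ that vanishes on the boundaries of their preimages under $\Pi$, and off whose zero set $\psi$ and $\Pi$ are $C^1$. On a connected set avoiding the zeros of $P$, the projector $\Pi$ stays in one class.

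Write

$$P=\varepsilon^l\big(P_0(g)+\varepsilon P_1(\varepsilon,g)\big),\qquad P_0\not\equiv0.$$

Let $P_*$ be the part of $P_0$ of highest degree with respect to the dilations, and let $c$ be this degree. Then $\rho^{-c}P_0(\sigma_\rho g)\to P_*(g)$ locally uniformly as $\rho\to\infty$.

Choose $\bar g\in\mathcal O$ with $P_*(\bar g)\ne0$. We have

$$(\sigma_\rho\bar g)\,h=\sigma_\rho\big(\bar g\,\sigma_{1/\rho}h\big),$$

and $\sigma_{1/\rho}h$ tends to the identity uniformly on $\mathbf B_k$. For large $\rho$, the element $g^k=\sigma_\rho\bar g$ therefore satisfies $g^k\mathbf B_k\subset\mathcal O$, and $P_0$ has no zero on $g^k\mathbf B_k$.

By compactness there is $\bar\varepsilon_k\in(0,1)$ such that $P$ has no zero on the connected set $(0,\bar\varepsilon_k)\times g^k\mathbf B_k$. On this set, $\Pi$ is within $1/k$ of one of its values $\Pi_k$. Pass to a subsequence along which $\Pi_k$ converges, and let $\mathcal V$ be the range of the limit. Then

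$$\dim\mathcal V\ge2|\mathcal P|-d. \tag{11}$$

*Step 2 (Integration along the fibres).* Fix $V\in\mathcal V$. For $\varepsilon<\bar\varepsilon_k$, consider

$$\dot h=h\cdot\big(\Pi(\varepsilon,g^kh)V\big),\qquad h(0)=(I,I).$$

While $h$ remains in $\mathbf B_k$, the value $\psi(\varepsilon,g^kh)$ is constant, by the definition of $\Pi$ and left invariance.

Along a solution, the two components of $h$ satisfy linear differential equations with coefficients bounded by $\|V\|$. On $[0,1]$ they therefore stay in a bounded set independent of $k$ and $\varepsilon$. For large $k$, the solution exists on $[0,1]$ and remains inside $\mathbf B_k$.

The coefficient $\Pi(\varepsilon,g^kh)V$ tends uniformly to $V$ as $k\to\infty$. By Gronwall's inequality, $h(1)\to(e^{V_-},e^{V_+})$, uniformly in $\varepsilon<\bar\varepsilon_k$.

Carry this out for two elements $V,V'\in\mathcal V$. After translation by $g^k$, both endpoints have the value $\psi(\varepsilon,g^k)$. Keep $k$ fixed, and let $\varepsilon\to0$ along a sequence for which the endpoints converge to $h_k,h_k'\in\mathbf B_k$. By (10),

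$$\tfrac12\big(\pi(g^kh_k)+\pi(g^kh_k')\big)\in\mathcal N.$$

Since $\pi((L,U)h)=L\pi(h)U$, the invariance of $\mathcal N$ allows us to remove $g^k$. Now let $k\to\infty$. As $\mathcal N$ is closed,

$$\tfrac12\big(e^{V_-}Je^{V_+}+e^{V'_-}Je^{V'_+}\big)\in\mathcal N\qquad\text{for all }V,V'\in\mathcal V. \tag{12}$$

*Step 3 (Counting).* Property (12) is preserved by positive diagonal similarities and by limits of subspaces. By Lemma 3.1(i), we may therefore assume that $\mathcal V\subset\mathfrak g$ is spanned by off-diagonal matrix units.

If $d<|\mathcal P|$, then (11) shows that $\mathcal V$ contains both $E_{ab}$ and $E_{ba}$ for some $(a,b)\in\mathcal P$. Put $V=4E_{ab}$ and $V'=4E_{ba}$ in (12). Since $J_{aa}=1$, this gives $J+2(E_{ab}+E_{ba})\in\mathcal N$, contrary to (5). Hence $d\ge|\mathcal P|$. ■
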